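# On the Conditional Distribution of the Information Density for Dependent Inputs to Memoryless Channels: Gaussian Approximation and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information density of $n$ uses of a memoryless channel with general alphabets and an arbitrary input distribution, assuming that the single-letter information densities have bounded average third absolute moment. We prove that, conditionally on the input and on the scale $\sqrt n$, it is asymptotically Gaussian unless the extrinsic information transfer (EXIT) function jumps when $O(\sqrt n)$ outputs are erased. No independence, stationarity or mixing of the input is needed. Under Doeblin's condition on the channel, the absence of a jump is equivalent to joint conditional normality of the information densities before and after the erasures. For additive Gaussian noise in any dimension, under a sixth-moment bound on the input norm, the information density alone is conditionally asymptotically Gaussian if and only if the minimum mean-square error has no jump. For erasure, binary symmetric and Gaussian channels, the approximation consequently holds for every input obeying the moment bounds, outside a set of noise levels of vanishing measure.

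## I. Introduction and Main Results

For random elements $\xi$ and $\eta$ with $\mathrm P_{\xi\eta}\ll \mathrm P_\xi\otimes \mathrm P_\eta$, the information density is
$$
\mathrm i(\xi;\eta)=\log\frac{\mathrm d\mathrm P_{\xi\eta}}{\mathrm d(\mathrm P_\xi\otimes \mathrm P_\eta)}(\xi,\eta).
$$
Its mean is the mutual information $I(\xi;\eta)$, and its quantiles govern coding at a finite blocklength. The second-order analysis of Strassen [3] and of Polyanskiy, Poor and Verdú [4] replaces these quantiles by Gaussian ones. We ask when this replacement is valid.

For jointly Gaussian vectors the answer is known. Pinsker [2] wrote the information density as a sum of independent terms indexed by the canonical correlations $\varrho_i$. Huffmann and Mittelbach [1] computed its distribution and examined the Gaussian approximation, which fails when the variance $\sum_i\varrho_i^2$ stays bounded.

A general input admits no such decomposition. Limit theorems are available for particular models, such as hidden Markov models [5] or, for a related likelihood ratio, spiked random matrices [6]. Variance bounds of order $n$ hold much more widely, see Polyanskiy and Verdú [7]. We show that for general memoryless channels the only obstruction on the scale $\sqrt n$ is a first-order phase transition, such as a decoding threshold.

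Throughout, all alphabets are standard Borel spaces and logarithms are natural. The input $\xi$ has an arbitrary distribution. Given $\xi=x$, the components of $\eta=(\eta_1,\dots,\eta_n)$ are independent with laws $W_j(\cdot|x)$. For an ordinary memoryless channel, $x=(x_1,\dots,x_n)$ and $W_j(\cdot|x)=W(\cdot|x_j)$. We assume
$$
\frac1n\sum_{j=1}^n \mathrm E|\mathrm i(\xi;\eta_j)|^3\le L. \tag{1}
$$
On a discrete memoryless channel this holds for all inputs, with $L$ depending only on the size of the output alphabet.

Let $\mu(x)$ and $V(x)$ be the mean and variance of $\mathrm i(\xi;\eta)$ given $\xi=x$. With $d_{\mathrm W}$ the Wasserstein distance of order one, the error of the Gaussian approximation is
$$
\mathcal E=\frac1{\sqrt n}\,\mathrm E\; d_{\mathrm W}\Big(\mathrm{Law}\big(\mathrm i(\xi;\eta)\,\big|\,\xi\big),\ \mathcal N\big(\mu(\xi),V(\xi)\big)\Big). \tag{2}
$$
The unconditional law is then within $\mathcal E\sqrt n$ of the corresponding Gaussian mixture. A mixture is unavoidable, as one sees by choosing at random between two inputs with different information rates.

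Write $[n]=\{1,\dots,n\}$ and $\eta_A=(\eta_j)_{j\in A}$. Let $S_t\subset[n]$ contain each index independently with probability $1-t$, independently of everything else. Adapting the notion from coding theory [8], [9], we call
$$
h(t)=\frac1n\sum_{j=1}^n I\big(\xi;\eta_j\,\big|\,\eta_{S_t\setminus j},S_t\big),\qquad 0\le t\le1,
$$
the EXIT function. It is nondecreasing and equals $-\frac1n\frac{\mathrm d}{\mathrm dt}I(\xi;\eta_{S_t}|S_t)$.

### A. Main theorems

**Theorem 1 (Gaussian approximation for arbitrary inputs).** *Under (1), for every $\delta\in(0,1]$,*
$$
\mathcal E\le C\Big(h(\delta)-h(0)+\frac1{\delta\sqrt n}\Big)^{1/13},
$$
*where $C$ depends only on $L$.*

The proof uses Stein's method in a form close to that of Chatterjee [10]. As in the spin glass work of Chen, Dey and Panchenko [11], this reduces the problem to the concentration of an overlap between two correlated copies of the noise. The main step is to derive that concentration from $h$ alone. We show that Marton's coupling [12] reveals only $O(\sqrt n)$ nats, and that so little side information is ineffective when $h$ does not jump. The latter argument is related to the area theorem [8], [9] and to the pinning method of Montanari [13].

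In asymptotic statements, the input, channels and alphabets may depend on $n$, while $L$ is fixed. We say that there is *no jump* if
$$
h(K/\sqrt n)-h(0)\to0\qquad\text{for every fixed }K>0. \tag{3}
$$
Theorem 1 shows that (3) implies $\mathcal E\to0$: take $\delta=K/\sqrt n$, let $n\to\infty$, and then let $K\to\infty$.

For the converses we use a weaker notion of normality. A random vector $T=T_n$ is *conditionally asymptotically Gaussian* if the Prokhorov distance from $\mathrm{Law}(T/\sqrt n\mid\xi)$ to the set of all Gaussian laws, degenerate ones included, tends to zero in probability.

**Theorem 2 (Criterion for joint normality).** *Assume (1) and Doeblin's condition: there are a fixed $c>0$ and probability measures $r_j$ with $W_j(\cdot|x)\ge c\,r_j$ for all $j$ and $x$. Then (3) holds if and only if, for every $K>0$, the pair*
$$
\big(\mathrm i(\xi;\eta),\ \mathrm i(\xi;\eta_S)\big),\qquad S=S_{K/\sqrt n},
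$$
*is conditionally asymptotically Gaussian. Moreover, $c\,n\,h(0)^2\le \mathrm EV(\xi)\le Cn$, where $C$ depends only on $L$.*

Here $\mathrm i(\xi;\eta_S)$ means $\mathrm i(\xi;\eta_A)$ evaluated at $A=S$. Doeblin's condition holds for every discrete memoryless channel with an output letter that all input letters can produce. The last assertion shows that $\sqrt n$ is the correct scale when $h(0)$ stays away from zero.

In Gaussian noise, the law of a single information density already detects the jump. In the next theorem $n$ measures energy, and the dimension is unrestricted.

**Theorem 3 (Criterion for Gaussian noise).** *Let $\xi$ be a random vector in $\mathbb R^{d_n}$ with $\mathrm E\|\xi\|^6=O(n^3)$. Let $\zeta$ be an independent standard Gaussian vector, fix $s>0$, and put $\eta=\sqrt s\,\xi+\zeta$. Define $\mathcal E$ by (2), and let*
$$
\mathrm{mmse}(t)=\mathrm E\big\|\xi-\mathrm E[\xi\mid\sqrt t\,\xi+\zeta]\big\|^2 .
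$$
*The following statements are equivalent.*

*(i) For every $K>0$, $\ \mathrm{mmse}(s-K/\sqrt n)-\mathrm{mmse}(s+K/\sqrt n)=o(n)$.*

*(ii) $\mathcal E\to0$.*

*(iii) $\mathrm i(\xi;\eta)$ is conditionally asymptotically Gaussian.*

Sufficiency of (i) is a special case of Theorem 1. Necessity rests on Ehrhard's inequality [15], through a property of convex functions that was also used by Paouris and Valettas [16].

### B. Special cases

A bounded monotone function cannot jump often. This gives conclusions with no hypothesis on $h$.

**Corollary 1 (Most noise levels).** *For every input distribution, in each of the following families the integral of $\mathcal E$ over the parameter is at most $Cn^{-1/52}$.*

*(i) Channels satisfying (1), followed by independent erasures with probability $p\in[0,1]$. Here $C$ depends only on $L$.*

*(ii) The binary symmetric channel with crossover probability $p\in[0,1/2]$. Here $C$ is absolute.*

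*(iii) The Gaussian channel of Theorem 3 with $s\in[0,s_0]$ and $\mathrm E\|\xi\|^6\le L_0n^3$. Here $C$ depends only on $s_0$ and $L_0$.*

With symmetry, the conditioning disappears and we obtain a coding theorem. Let $\Phi$ be the standard Gaussian distribution function.

**Corollary 2 (Coding inside an arbitrary linear code).** *Let $\xi$ be uniform on a binary linear code $\mathcal C_n$ of length $n$, sent over a binary-input output-symmetric memoryless channel. Then $V(x)=V$ does not depend on $x$. Let $M^*(\varepsilon)$ be the largest number of messages that can be sent with codewords from $\mathcal C_n$ and average error probability at most $\varepsilon$. If (3) holds, then for every $\varepsilon\in(0,1)$,*
$$
\log M^*(\varepsilon)=I(\xi;\eta)+\sqrt V\,\Phi^{-1}(\varepsilon)+o(\sqrt n).
$$

Section II provides the auxiliary results, and Section III proves the theorems and corollaries. Section IV gives examples, and Section V is a summary.

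## II. Preliminaries

Unless stated otherwise, $C$ denotes a constant depending only on $L$, which may change from line to line. We write $\overline{\mathrm E}\,a_j=\frac1n\sum_j\mathrm Ea_j$. This is an expectation with $j$ uniform on $[n]$, so Hölder's inequality applies to it. A subscript $x$ on $\mathrm P$ or $\mathrm E$ means conditioning on $\xi=x$.

### A. Likelihood Ratios and Leave-One-Out Increments

Let $\ell=\log(p/q)$, where $p$ and $q$ are probability densities and $\ell$ is evaluated at a sample from $p$. Then
$$
\mathrm P(\ell<-u)\le e^{-u}\quad(u\ge 0),\qquad \mathrm E|\ell|\le \mathrm E\ell+\sqrt{2\,\mathrm E\ell}. \tag{4}
$$
The first bound is Markov's inequality. The second, known from [2], [19], follows from $\mathrm E\ell_-\le\int(q-p)_+$ and Pinsker's inequality. Both remain valid for conditional densities, by averaging and Jensen's inequality.

Let $\nu_j$ be the law of $\eta_j$, and let $w_j(\cdot|x)$ be the density of $W_j(\cdot|x)$ with respect to $\nu_j$. For $j\notin A$, the conditional density of $\eta_j$ given $\eta_A$ is $q_j(y|\eta_A)=\mathrm E[w_j(y|\xi)\mid\eta_A]$. Define
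$$
b_j(A)=\mathrm i(\xi;\eta_{A\cup j})-\mathrm i(\xi;\eta_{A\setminus j})=\log\frac{w_j(\eta_j|\xi)}{q_j(\eta_j|\eta_{A\setminus j})},\qquad b_j=b_j([n]).
$$
Thus $h(t)=\overline{\mathrm E}\,b_j(S_t)$.

By (4), the negative parts of $b_j(A)$ and of $\log q_j(\eta_j|\eta_{A\setminus j})$ have exponential tails. Since $\log w_j(\eta_j|\xi)=\mathrm i(\xi;\eta_j)$, we get $\|b_j(A)\|_3\le\|\mathrm i(\xi;\eta_j)\|_3+4$. Hence
$$
\overline{\mathrm E}\,|b_j(S_t)|^3\le C,\qquad 0\le t\le 1. \tag{5}
$$

For $A\subset A'$, the difference $b_j(A)-b_j(A')$ is a conditional log-likelihood ratio with mean $I(\eta_j;\eta_{A'\setminus j}|\eta_{A\setminus j})$. So $h$ is nondecreasing. With $\Delta=h(\delta)-h(0)$, inequality (4) gives
$$
\overline{\mathrm E}\,|b_j(S_\delta)-b_j|\le\Delta+\sqrt{2\Delta}. \tag{6}
$$
Finally, for every real function $G$ on the subsets of $[n]$,
$$
-\frac{\mathrm d}{\mathrm dt}\mathrm EG(S_t)=\sum_j\mathrm E\big[G(S_t\cup j)-G(S_t\setminus j)\big]. \tag{7}
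$$

### B. Side Information and Stability

**Lemma 1 (Effect of side information).** *For every random element $U$ with $I(U;\eta)<\infty$,*
$$
\sum_jI\big(\eta_j;U\,\big|\,\eta_{S_\delta\setminus j},S_\delta\big)\le n\Delta+\frac{I(U;\eta)}\delta .
$$

*Proof.* Let $g(t)$ be the left side with $t$ in place of $\delta$. Applying (7) to $G(A)=I(U;\eta_A)$ gives $\int_0^\delta g(t)\,\mathrm dt\le I(U;\eta)$. For $A\subset A'$ with $j\notin A'$, the chain rule gives
$$
I(\eta_j;U|\eta_A)\le I(\eta_j;\eta_{A'}|\eta_A)+I(\eta_j;U|\eta_{A'}).
$$
For $t\le\delta$, couple the sets so that $S_\delta\subset S_t$. Then
$$
g(\delta)\le n\big(h(\delta)-h(t)\big)+g(t)\le n\Delta+g(t).
$$
Average over $t\in[0,\delta]$. $\square$

From now on put $\theta=\Delta+1/(\delta\sqrt n)$. Note that $\theta\ge n^{-1/2}$.

**Lemma 2 (Stability of the increments).** *Let $(\xi,\tilde\eta)$ have the same law as $(\xi,\eta)$, and let $J\subset[n]$ be a random set with $\tilde\eta_j=\eta_j$ for $j\notin J$. Put $U=(J,\tilde\eta_J)$, and suppose that*
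$$
\mathrm E|J|\le\sqrt n,\qquad I(U;\eta)\le C\sqrt n. \tag{8}
$$
*Let $\tilde b_j$ be $b_j$ evaluated at $(\xi,\tilde\eta)$. If $\theta\le1$, then $\overline{\mathrm E}\,|\tilde b_j-b_j|\le C\theta^{1/3}$.*

*Proof.* Let $S=S_\delta$, and let $\mathcal G_j$ be generated by $(S,U,\eta_{S\setminus j})$. Let $p_j$ be the conditional density of $\eta_j$ given $\mathcal G_j$ with respect to $\nu_j$. It exists because $I(U;\eta)<\infty$.

The event $\{j\notin J\}$ and the vector $\tilde\eta_{S\setminus j}$ are $\mathcal G_j$-measurable. Therefore, given $\mathcal G_j$, each of
$$
\ell_j=1_{\{j\notin J\}}\log\frac{p_j(\eta_j)}{q_j(\eta_j|\eta_{S\setminus j})},\qquad
\tilde\ell_j=1_{\{j\notin J\}}\log\frac{p_j(\eta_j)}{q_j(\eta_j|\tilde\eta_{S\setminus j})}
$$
is either zero or a log-likelihood ratio. Lemma 1 gives $\overline{\mathrm E}\,\ell_j\le C\theta$.

Put $e_j=\tilde b_j(S)-b_j(S)$. Since $\tilde\eta_j=\eta_j$ outside $J$, we have $\tilde\ell_j-\ell_j=1_{\{j\notin J\}}e_j$. Equality of the laws gives $\mathrm Ee_j=0$. By (5), (8) and Hölder's inequality,
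$$
\big|\overline{\mathrm E}(\tilde\ell_j-\ell_j)\big|\le\overline{\mathrm E}\,1_{\{j\in J\}}|e_j|\le C\theta^{2/3}.
$$
Thus $\overline{\mathrm E}\,\tilde\ell_j\le C\theta^{2/3}$. Now (4) yields
$$
\overline{\mathrm E}|e_j|\le\overline{\mathrm E}|\ell_j|+\overline{\mathrm E}|\tilde\ell_j|+\overline{\mathrm E}\,1_{\{j\in J\}}|e_j|\le C\theta^{1/3}.
$$
Applying (6) to both $\eta$ and $\tilde\eta$ finishes the proof. $\square$

### C. A Coupling with Small Information Cost

The construction below is Marton's sequential coupling [12]. The additional point is the information bound in (8), which contains no factor $\log n$.

**Lemma 3 (Decoupling one bit).** *Given $\xi=x$, let $\omega_1,\dots,\omega_n$ be independent with laws $\lambda_j=\lambda_{j,x}$. Let $\sigma(\xi,\omega)\in\{-1,1\}$ be measurable. There are $\tilde\omega$ and a random set $J$ with the following properties.*

*(a) $(\xi,\tilde\omega)$ has the law of $(\xi,\omega)$, and $\tilde\omega_j=\omega_j$ for $j\notin J$.*

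*(b) Given $\xi$, the sign $\sigma(\xi,\tilde\omega)$ is independent of $\omega$.*

*(c) Whenever maps $\pi_j$ send $\lambda_{j,x}$ to $W_j(\cdot|x)$, the vectors $\eta=(\pi_j(\omega_j))_j$ and $\tilde\eta=(\pi_j(\tilde\omega_j))_j$ satisfy (8).*

*Proof.* Given $\xi$, draw $\sigma^\circ$ with the conditional law of $\sigma(\xi,\omega)$, independently of $\omega$. We construct $\tilde\omega$ with law $\bigotimes_j\lambda_j$ conditioned on $\{\sigma=\sigma^\circ\}$. This gives the equality of laws in (a), and it gives (b).

Let $k_j$ be the required conditional density of $\tilde\omega_j$ with respect to $\lambda_j$, given $\xi,\sigma^\circ,\tilde\omega_1,\dots,\tilde\omega_{j-1}$. Put
$$
c_j=(1-k_j)_+,\qquad g_j=(k_j-1)_+,\qquad a_j=\int c_j\,\mathrm d\lambda_j=\int g_j\,\mathrm d\lambda_j .
$$
Proceed in the order $j=1,\dots,n$. With probability $1-c_j(\omega_j)$, set $\tilde\omega_j=\omega_j$. Otherwise put $j$ into $J$ and draw $\tilde\omega_j$ from $g_j\lambda_j/a_j$. The resulting density is $\min(1,k_j)+g_j=k_j$, as required.

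With $\varphi(u)=u\log u-u+1$, the chain rule for divergence gives
$$
\sum_j\mathrm E\int\varphi(k_j)\,\mathrm d\lambda_j=H(\sigma^\circ|\xi)\le\log2. \tag{9}
$$
Pinsker's inequality gives $2a_j^2\le\int\varphi(k_j)\,\mathrm d\lambda_j$. Hence $\mathrm E|J|=\sum_j\mathrm Ea_j\le\sqrt n$ by the Cauchy–Schwarz inequality.

For the information bound, encode $U$ by $U_j=\tilde\eta_j$ for $j\in J$ and by a blank symbol $*$ otherwise. Let $\kappa=1/(2\sqrt n)$ and $Q_j=(1-\kappa)\delta_*+\kappa\nu_j$. Let $P_j$ be the conditional law of $U_j$ given $(\xi,\sigma^\circ,\omega)$ and the first $j-1$ steps. The chain rule and convexity of divergence give
$$
I(U;\eta)\le I(U;\xi,\sigma^\circ,\omega)\le\sum_j\mathrm E\,D(P_j\|Q_j).
$$
Put $l_j(v)=\log w_j(\pi_j(v)|\xi)$. By $-\log(1-\kappa)\le2\kappa$ and data processing under $\pi_j$,
$$
D(P_j\|Q_j)\le2\kappa+c_j(\omega_j)\log\frac{c_j(\omega_j)}\kappa+c_j(\omega_j)\int\frac{g_j}{a_j}\Big(\log\frac{g_j}{a_j}+l_j\Big)\mathrm d\lambda_j ,
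$$
where terms with a zero prefactor are omitted. Given $\xi$, the variable $\omega_j$ is independent of $k_j$. Averaging over $\omega_j$ and using $a_j\log(\kappa/a_j)\le\kappa$, we obtain
$$
\mathrm E\,D(P_j\|Q_j)\le3\kappa+\mathrm E\int|k_j-1|\log\frac{|k_j-1|}\kappa\,\mathrm d\lambda_j+\mathrm E\int|k_j-1|\,|l_j|\,\mathrm d\lambda_j. \tag{10}
$$

For $v\ge-1$ we have $\varphi(1+v)\ge\int_0^{|v|}\log(1+t)\,\mathrm dt\ge\frac{|v|}2\log(1+|v|)$. Also $\log(|v|/\kappa)\le\kappa^{-1}\log(1+|v|)$. By (9), the middle terms of (10) therefore sum to at most $(2\log 2)/\kappa$.

For the last terms, use $(u-1)^2/(u+1)\le2\varphi(u)$. Both $(\xi,\eta_j)$ and $(\xi,\tilde\eta_j)$ have the original law, so
$$
\mathrm E\int(k_j+1)\,l_j^2\,\mathrm d\lambda_j=2\,\mathrm E\,\mathrm i(\xi;\eta_j)^2 .
$$
By the Cauchy–Schwarz inequality, (9) and (1), the last terms of (10) sum to at most $(4nL^{2/3}\log2)^{1/2}$. Altogether $I(U;\eta)\le C\sqrt n$. $\square$

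### D. Convex Functions of Gaussian Vectors

Ehrhard's inequality [15] states that for a standard Gaussian measure $\gamma$, convex sets $A,B$ of positive measure, and $0<\lambda<1$,
$$
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
$$

**Lemma 4 (Rigidity).** *Let $f_n,g_n$ be convex functions of a Gaussian vector whose dimension may depend on $n$. Suppose that $(f_n,g_n)$ converges in law to $(f,g)$, that $f$ is Gaussian (possibly constant), and that $g\le f$ almost surely. Then $f-g$ is almost surely constant.*

*Proof.* For a random variable $X$, let $Q_X(t)=\inf\{a:\mathrm P(X\le a)\ge\Phi(t)\}$. If $X$ is a convex function of a Gaussian vector, Ehrhard's inequality applied to its sublevel sets shows that $Q_X$ is convex on $\mathbb R$. This property passes to limits in law, since quantile functions converge at continuity points.

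Thus $Q_g$ and $Q_{(f+g)/2}$ are convex. Both lie below the affine function $Q_f$. A convex function on $\mathbb R$ that is bounded above is constant, so both differ from $Q_f$ by constants. Hence $f$, $g$ and $(f+g)/2$ have the same finite variance, and
$$
\mathrm{var}(f-g)=2\,\mathrm{var}f+2\,\mathrm{var}\,g-4\,\mathrm{var}\tfrac{f+g}2=0.\qquad\square
$$

## III. Proofs of Main Results

### A. Proof of Theorem 1

*Step 1: A Stein identity.* Let $\eta'$ be a conditionally independent copy of $\eta$ given $\xi$. For $0<\tau<1$, let $\alpha_1,\dots,\alpha_n$ be independent Bernoulli variables with mean $\tau$. Set $\eta^\tau_j=\eta'_j$ if $\alpha_j=1$, and $\eta^\tau_j=\eta_j$ otherwise.

Let $F=\mathrm i(\xi;\eta)-\mu(\xi)$. A superscript $\tau$ means evaluation at $\eta^\tau$. Define
$$
s_j=\frac{\tau-\alpha_j}{\tau(1-\tau)},\qquad R_\tau=\sum_js_j\,b_j\,b_j^\tau .
$$
We have $\mathrm Es_j=0$ and $\mathrm E|s_j|=2$. Given $\xi$ and $\alpha_j$, each of $\eta$ and $\eta^\tau$ has the original conditional law. Hölder's inequality therefore gives
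$$
\mathrm E_x|R_\tau|\le2\sum_j\mathrm E_xb_j^2,\qquad \mathrm E_x\big|s_j\,b_j^2\,b_j^\tau\big|\le2\,\mathrm E_x|b_j|^3. \tag{11}
$$

Let $\psi$ have a bounded Lipschitz derivative, and put $G(\tau)=\mathrm E_x[\psi(F)F^\tau]$. This is a polynomial in $\tau$ with $G(0)=\mathrm E_x[F\psi(F)]$ and $G(1)=0$. Differentiating the Bernoulli weights gives
$$
-G'(\tau)=\sum_j\mathrm E_x[s_j\psi(F)F^\tau].
$$
Given $\xi=x$, the variable $\alpha_j$ is independent of $(\eta,\eta^\tau_{[n]\setminus j})$, and $F^\tau-b_j^\tau$ is a function of $\eta^\tau_{[n]\setminus j}$. So we may replace $F^\tau$ by $b_j^\tau$ in the $j$th term. Likewise, $\alpha_j$ is independent of $(\eta_{[n]\setminus j},\eta^\tau)$, and $F-b_j$ is a function of $\eta_{[n]\setminus j}$. It follows that
$$
-G'(\tau)=\sum_j\mathrm E_x\big[s_j\big(\psi(F)-\psi(F-b_j)\big)b_j^\tau\big].
$$
The choice $\psi(u)=u$ gives $V(x)=\int_0^1\mathrm E_xR_\tau\,\mathrm d\tau$. In particular, $\mathrm EV(\xi)\le Cn$. For general $\psi$, Taylor's formula and (11) give
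$$
\big|\mathrm E_x[F\psi(F)]-V(x)\,\mathrm E_x\psi'(F)\big|\le\|\psi'\|_\infty\,\mathcal A(x)+\|\psi''\|_\infty\,\mathcal B(x), \tag{12}
$$
where
$$
\mathcal A(x)=\int_0^1\mathrm E_x|R_\tau-\mathrm E_xR_\tau|\,\mathrm d\tau,\qquad \mathcal B(x)=\sum_j\mathrm E_x|b_j|^3.
$$

By Stein's bound [17, Lemma 2.4], the Wasserstein distance from a random variable $X$ to the standard Gaussian law is at most the supremum of $|\mathrm E[X\psi(X)-\psi'(X)]|$ over $\|\psi'\|_\infty\le1$ and $\|\psi''\|_\infty\le2$. Let $d(x)$ be the distance appearing in (2). If $V(x)>0$, rescaling and (12) give
$$
d\le\frac{\mathcal A}{\sqrt V}+\frac{2\mathcal B}V .
$$
Also $d\le2\sqrt V$ in all cases. So either $d=0$ or $d\le2\mathcal A/d+8\mathcal B/d^2$, which implies $d\le2\sqrt{\mathcal A}+(16\mathcal B)^{1/3}$. By Jensen's inequality and (5),
$$
\mathcal E\le2\sqrt{\mathrm E\mathcal A(\xi)/n}+Cn^{-1/6}. \tag{13}
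$$
The bound $d\le 2\sqrt V$ also gives $\mathcal E\le C$, so we may assume $\theta\le1$.

*Step 2: Concentration of $R_\tau$.* Apply Lemma 3 to $\omega_j=(\eta_j,\eta'_j,\alpha_j)$, with $\sigma$ the sign of $R_\tau-\mathrm E[R_\tau|\xi]$. A tilde means evaluation at $\tilde\omega$. Properties (a) and (b) give
$$
\mathrm E\big|R_\tau-\mathrm E[R_\tau|\xi]\big|=\mathrm E\big[\tilde\sigma\big(\tilde R_\tau-\mathrm E[R_\tau|\xi]\big)\big]=\mathrm E\big[\tilde\sigma(\tilde R_\tau-R_\tau)\big]\le\mathrm E|\tilde R_\tau-R_\tau|.
$$
Since $\tilde s_j=s_j$ outside $J$,
$$
\frac{\tau(1-\tau)}n\,\mathrm E|\tilde R_\tau-R_\tau|\le\overline{\mathrm E}\,\big|\tilde b_j\tilde b_j^\tau-b_jb_j^\tau\big|+\overline{\mathrm E}\,1_{\{j\in J\}}\big(|\tilde b_j\tilde b_j^\tau|+|b_jb_j^\tau|\big).
$$
The last term is at most $C\theta^{1/3}$ by (5) and (8).

By property (c), Lemma 2 applies both to $\eta$ and to $\eta^\tau$. Hence
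$$
\overline{\mathrm E}\,|\tilde b_j-b_j|\,|\tilde b_j^\tau|\le\big(\overline{\mathrm E}\,|\tilde b_j-b_j|\big)^{1/2}\big(\overline{\mathrm E}\,|\tilde b_j-b_j|\,|\tilde b_j^\tau|^2\big)^{1/2}\le C\theta^{1/6},
$$
and the same bound holds for $\overline{\mathrm E}\,|b_j|\,|\tilde b_j^\tau-b_j^\tau|$. Combining these estimates with (11), and using $\min(1,u)\le u^{12/13}$, we obtain
$$
\frac{\mathrm E\mathcal A(\xi)}n\le C\int_0^1\min\Big\{1,\frac{\theta^{1/6}}{\tau(1-\tau)}\Big\}\,\mathrm d\tau\le C\theta^{2/13}.
$$
Since $n^{-1/6}\le\theta^{1/3}$, the theorem follows from (13). $\blacksquare$

### B. Proof of Theorem 2

Fix $K$, and put $\delta=K/\sqrt n$, $S=S_\delta$ and
$$
Z=\mathrm i(\xi;\eta)-\mathrm i(\xi;\eta_S),\qquad \hat Z=\frac{Z-\mathrm E[Z|\xi]}{\sqrt n}.
$$
For each $j$ we can write
$$
Z=Z_j+b_j-1_{\{j\in S\}}b_j(S), \tag{14}
$$
where $Z_j$ depends only on $(\xi,\eta_{[n]\setminus j},S\setminus j)$. The Efron–Stein inequality, followed by (5), (6) and the Cauchy–Schwarz inequality, gives
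$$
\mathrm E\hat Z^2\le\overline{\mathrm E}\,\big(b_j-b_j(S)\big)^2+\delta\,\overline{\mathrm E}\,b_j^2\le C(\Delta^{1/4}+\delta). \tag{15}
$$

*Sufficiency.* Under (3) we have $\mathcal E\to0$ by Theorem 1 and $\hat Z\to0$ by (15). So the first component of the pair is conditionally asymptotically Gaussian. The second differs from it by a function of $\xi$, up to $o(\sqrt n)$ in probability. This proves the assertion for the pair.

*Necessity, first part: $\hat Z\to0$ in probability.* We use the following selection argument here and in the next subsection. If the convergence fails, then for some $a>0$ and infinitely many $n$, the set
$$
\{x:\mathrm P_x(|\hat Z|>a)\ge a\}
$$
has probability at least $a$. Consider finitely many sequences of functions of $\xi$, each either bounded in probability or tending to zero in probability. We can choose points $x_n$ in these sets at which the former stay bounded and the latter tend to zero.

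The variable $Z$ is a conditional log-likelihood ratio, so $\mathrm EZ_-\le1$ by (4). Also $\mathrm EZ=n\int_0^\delta h=O(\sqrt n)$, and $\mathrm E\hat Z^2=O(1)$ by (15). We may thus choose $x_n$ so that, under $\mathrm P_{x_n}$, the variable $Z/\sqrt n$ has bounded second moment, has negative part tending to zero, and has vanishing distance from the set of Gaussian laws.

Every subsequential limit is then a nonnegative Gaussian variable, hence a constant. The bounded second moments imply that the means converge to the same constant. So $\hat Z\to0$ under $\mathrm P_{x_n}$, contradicting the choice of $x_n$.

*Necessity, second part: a covariance bound.* Define
$$
t_j=1-\frac{\mathrm dr_j}{\mathrm dW_j(\cdot|\xi)}(\eta_j).
$$
Given $\xi$, these variables are independent and centered, with $|t_j|\le1/c$ and $\mathrm E_xt_j^2\le1/c$.

Let $\mathcal F\subset\mathcal F'$ be sub-$\sigma$-fields of the $\sigma$-field generated by $(\xi,\eta_{[n]\setminus j},S)$, and put
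$$
u(y)=\log\frac{\mathrm E[w_j(y|\xi)\mid\mathcal F']}{\mathrm E[w_j(y|\xi)\mid\mathcal F]}.
$$
Then $\mathrm Ee^{u(y)}=1$ for $r_j$-almost every $y$. If $u(\eta_j)$ is integrable, integrating over $\eta_j$ first gives
$$
\mathrm E\,u(\eta_j)-\mathrm E[t_ju(\eta_j)]=\mathrm E\int u\,\mathrm dr_j\le\mathrm E\int(e^u-1)\,\mathrm dr_j=0. \tag{16}
$$
Let $\mathcal F$ be generated by $(S,\eta_{S\setminus j})$ and $\mathcal F'$ by $(S,\eta_{[n]\setminus j})$. Then $u(\eta_j)=b_j(S)-b_j$. With $T=\sum_{j\in S}t_j$, equations (14) and (16) yield
$$
-\mathrm E[ZT]=(1-\delta)\sum_j\mathrm E\big[t_j(b_j(S)-b_j)\big]\ge(1-\delta)\,n\Delta .
$$
On the other hand, $\mathrm E[ZT]=\sqrt n\,\mathrm E[\hat ZT]$. The variable $\hat Z$ is bounded in $L^2$ and tends to zero in probability, so it tends to zero in $L^{4/3}$. The variable $T/\sqrt n$ is bounded in $L^4$. Hence $\mathrm E[ZT]=o(n)$, and $\Delta\to0$.

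*The variance bounds.* The upper bound was obtained in Step 1 of the proof of Theorem 1. For the lower bound, apply (16) with $\mathcal F$ generated by $\eta_{[n]\setminus j}$ and $\mathcal F'$ by $(\xi,\eta_{[n]\setminus j})$. Then $u(\eta_j)=b_j$, and
$$
n\,h(0)\le\sum_j\mathrm E[t_jb_j]=\mathrm E\Big[F\sum_jt_j\Big]\le\sqrt{\mathrm EV(\xi)\,n/c}.\qquad\blacksquare
$$

### C. Proof of Theorem 3

Let $I(t)=I(\xi;\sqrt t\,\xi+\zeta)$. We use the identity $I'(t)=\frac12\mathrm{mmse}(t)$ of Guo, Shamai and Verdú [14], valid when $\mathrm E\|\xi\|^2<\infty$. The function $\mathrm{mmse}$ is nonincreasing and bounded by $\mathrm E\|\xi\|^2=O(n)$.

*(i) implies (ii).* Split the observation into $n$ parts $\eta_j=\sqrt{s/n}\,\xi+\zeta_j$, with independent standard Gaussian vectors $\zeta_j$. Their sum divided by $\sqrt n$ is a sufficient statistic with the conditional law of $\eta$. So the conditional law of the information density is unchanged.

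The variable $\mathrm i(\xi;\eta_j)$ equals
$$
\sqrt{s/n}\,\langle\xi,\zeta_j\rangle+\frac{s\|\xi\|^2}{2n}
$$
minus the log-likelihood ratio of $\nu_j$ against the standard Gaussian law. Applying (4) to that ratio and to $\mathrm i(\xi;\eta_j)$ shows that (1) holds with a fixed $L$.

If $|A\setminus j|=k$, then $\mathrm Eb_j(A)=I((k+1)s/n)-I(ks/n)$. Let $2/n\le\delta<1/2$. Chebyshev's inequality gives $|S_\delta\setminus j|\ge(1-2\delta)n$ except with probability $4/(\delta n)$. Consequently
$$
h(\delta)-h(0)\le\frac s{2n}\big[\mathrm{mmse}((1-2\delta)s)-\mathrm{mmse}(s)\big]+O\Big(\frac1{\delta n}\Big). \tag{17}
$$
So (i) implies (3), and Theorem 1 gives (ii).

*(ii) implies (iii).* The squared Prokhorov distance is at most the Wasserstein distance.

*(iii) implies (i).* Let $B$ be a standard Brownian motion independent of $\xi$. Put $Y_t=t\xi+B_t$, $m_t=\mathrm E[\xi|Y_t]$ and
$$
H_t=-\mathrm i(\xi;Y_t)=\log\int\exp\Big(\langle B_t,u-\xi\rangle-\frac t2\|u-\xi\|^2\Big)\mathrm P_\xi(\mathrm du).
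$$
Given $\xi$, this is a smooth convex function of $B_t$ with gradient $m_t-\xi$. It is at most $\|B_t\|^2/(2t)$, so its gradient grows at most linearly. The Gaussian Poincaré inequality gives $\mathrm E\,\mathrm{var}(H_t|\xi)\le t\,\mathrm{mmse}(t)$.

Fix $K$, put $\beta=K/\sqrt n$, and let $t$ be either $s+\beta$ or $s-\beta$. We claim that
$$
\mathrm E|H_t-H_s|=O(\sqrt n),\qquad \mathrm E\big(H_t-H_s-\tfrac\beta2\|\xi\|^2\big)_+=o(\sqrt n). \tag{18}
$$
Up to sign, $H_t-H_s$ is a conditional log-likelihood ratio with mean $|I(t)-I(s)|=O(\sqrt n)$. By (4) this gives the first claim, and also the second when $t>s$. When $t<s$,
$$
H_t-H_s=\langle\xi,B_s-B_t\rangle+\tfrac\beta2\|\xi\|^2-\ell ,
$$
where $\ell$ is the log-likelihood ratio of the law of $Y_s-Y_t$ given $Y_t$ against $\mathcal N(0,\beta\,\mathrm{Id})$. The inner product has $L^1$ norm $O(n^{1/4})$, and $\mathrm E\ell_-\le1$. This proves (18).

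Next we show that
$$
\hat Z=\frac{H_t-H_s-\mathrm E[H_t-H_s|\xi]}{\sqrt n}\to0\quad\text{in probability}.
$$
Suppose not, and select points $x_n$ as in the proof of Theorem 2. Under $\mathrm P_{x_n}$ consider
$$
f_n=\frac{H_s-\mathrm E_{x_n}H_s}{\sqrt n},\qquad g_n=\frac{H_t-\mathrm E_{x_n}H_s-\frac\beta2\|x_n\|^2}{\sqrt n}.
$$
By (iii), (18) and the variance bound, the selection can be made so that $f_n$ and $g_n$ have bounded second moments, $(g_n-f_n)_+\to0$ in probability, and every subsequential limit of $f_n$ is Gaussian.

Both are convex functions of $(B_s,B_t)$. By Lemma 4, every subsequential limit of $g_n-f_n$ is constant. Hence $\hat Z\to0$ under $\mathrm P_{x_n}$, a contradiction.

Finally, let $t_0<t_1$ be the numbers $s,t$ in increasing order. Given $\xi$, integrate by parts in $B_{t_0}$, holding $B_{t_1}-B_{t_0}$ fixed. Averaging over $\xi$ gives
$$
\sqrt n\,\big|\mathrm E[\hat Z\langle\xi,B_{t_0}\rangle]\big|=t_0\,\mathrm E\langle\xi,m_{t_1}-m_{t_0}\rangle=t_0\big(\mathrm{mmse}(t_0)-\mathrm{mmse}(t_1)\big).
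$$
The left side is $o(n)$, because $\hat Z\to0$ in $L^{4/3}$ and $\langle\xi,B_{t_0}\rangle/\sqrt n$ is bounded in $L^4$. The two choices of $t$ together give (i). $\blacksquare$

### D. Proof of Corollary 1

Take $\delta=n^{-1/4}$. Since $\mathcal E$ is bounded, we may assume $\delta\le1/4$. By Theorem 1 and Jensen's inequality, it suffices to show that the integral of $\Delta$ over the parameter is $O(\delta)$.

(i) Erasures preserve (1). If $h$ belongs to the original channel, the new EXIT function is $t\mapsto(1-p)\,h(p+t(1-p))$. Its increment over $[0,\delta]$ is at most $h(\min\{p+\delta,1\})-h(p)$. The integral of this difference is at most $\delta h(1)\le\delta L^{1/3}$.

(ii) We use the following comparison from Polyanskiy and Wu [18]. Let $U$ be jointly distributed with a binary vector $X$, and let $X^\circ$ be obtained by flipping each bit independently with probability $a$. Then
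$$
I(U;X^\circ)\le I(U;X_{S_\delta}|S_\delta)\qquad\text{whenever }(1-2a)^2\le1-\delta .
$$
Put $\Gamma(p)=\frac1n\sum_jH(\eta_j|\eta_{[n]\setminus j})$. This lies in $[0,\log2]$. It is nondecreasing on $[0,1/2]$, because adding independent noise to a bit, or to the bits conditioned on, cannot lower the conditional entropy.

Apply the comparison with $U=\eta_j$, $X=\eta_{[n]\setminus j}$ and $a=\delta/2$. It gives
$$
H(\eta_j|\eta_{S_\delta\setminus j},S_\delta)\le H(\eta_j|\eta^\circ_{[n]\setminus j})\le H(\eta^\circ_j|\eta^\circ_{[n]\setminus j}).
$$
Hence $\Delta\le\Gamma(\min\{p+\delta/2,1/2\})-\Gamma(p)$, whose integral is $O(\delta)$.

(iii) Integrate (17), using
$$
\int_0^{s_0}\mathrm{mmse}((1-2\delta)s)\,\mathrm ds\le\frac1{1-2\delta}\int_0^{s_0}\mathrm{mmse}(s)\,\mathrm ds.\qquad\blacksquare
$$

### E. Proof of Corollary 2

Each coordinate of $\xi$ is uniform or constant, so $\mathrm i(\xi;\eta_j)\le\log2$, and (1) follows from (4). Translation by a codeword, together with the corresponding output symmetry, preserves $\mathrm P_{\xi\eta}$. So $\mathrm i(\xi;\eta)$ has the same conditional law for all $x\in\mathcal C_n$.

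Let $\varepsilon^*(M)$ be the least average error probability with $M$ messages and codewords from $\mathcal C_n$. For every $a>0$,
$$
\mathrm P\big(\mathrm i(\xi;\eta)\le\log M-a\big)-e^{-a}\le\varepsilon^*(M)\le \mathrm P\big(\mathrm i(\xi;\eta)\le\log M+a\big)+e^{-a}.
$$
The upper bound is Shannon's random coding bound [4, Theorem 2]. For the lower bound, let $D_1,\dots,D_M$ be the decoding sets. The probability of decoding correctly while the information density is at most $\log M-a$ is at most $\sum_me^{-a}\mathrm P_\eta(D_m)\le e^{-a}$.

Take $a=n^{1/4}$. Since $V/n$ is bounded and $\mathcal E\to0$, the $u$-quantile of $\mathrm i(\xi;\eta)$ is $I(\xi;\eta)+\sqrt V\,\Phi^{-1}(u)+o(\sqrt n)$ for each fixed $u\in(0,1)$. Letting $u$ approach $\varepsilon$ from both sides proves the expansion. $\blacksquare$

## IV. Examples and Illustrations

**1. Gaussian vectors.** A Gaussian pair with canonical correlations $\varrho_i$ is equivalent to the channel of Theorem 3 with $s=1$ and independent Gaussian input coordinates of variances $\varrho_i^2/(1-\varrho_i^2)$. Suppose that the $\varrho_i$ stay away from $1$ and that $\sum_i\varrho_i^2$ is of order $n$. Then $\mathrm{mmse}(1)=\sum_i\varrho_i^2$ and $|\mathrm{mmse}'(t)|\le\mathrm{mmse}(t)/t$, so condition (i) always holds. Jumps therefore cannot be seen in the setting of [1], whose non-Gaussian example has bounded variance.

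**2. A code at its threshold.** Let $n$ be even, and use the binary erasure channel with erasure probability $1/2$. For a uniform input on a linear code, $\mathrm i(\xi;\eta)$ is $\log2$ times the rank of the unerased columns of the generator matrix.

For a uniformly random $(n/2)\times n$ matrix, the expected rank of any $m$ given columns is within $1$ of $\min\{m,n/2\}$. Hence there are fixed matrices for which
$$
\frac{\mathrm i(\xi;\eta)-\frac n2\log2}{\sqrt n}\ \longrightarrow\ \frac{\log2}2\min\{G,0\}
$$
in law, with $G$ standard Gaussian. The fluctuations have order $\sqrt n$ and are not Gaussian. So the term $h(\delta)-h(0)$ cannot be removed from Theorem 1.

**3. Stationary inputs without mixing.** Send any stationary binary process over the erasure channel with parameter $p$. By subadditivity, $I(\xi;\eta)/n$ converges, and the limit is concave in $p$. Where the limit is differentiable, the derivatives converge along every sequence $p_n\to p$, so (3) holds. Thus $\mathcal E\to0$ for all but countably many $p$.

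**4. Bayesian inference.** If all $W_j$ coincide, then $\xi$ is a parameter and $\eta$ is a sample of size $n$. The information density is the log-ratio of the true likelihood to the marginal likelihood. Let $\Lambda(k)=I(\xi;\eta_{k+1}|\eta_1,\dots,\eta_k)$ be the learning curve. Then (3) is equivalent to
$$
\Lambda(n-\lceil K\sqrt n\rceil)-\Lambda(n-1)\to0\qquad\text{for every }K>0.
$$
Apart from (1), Theorem 1 places no restriction on the prior or on the dimension of the model.

**5. The role of Doeblin's condition.** Send a uniform word of the single parity check code over a noiseless channel. Then $h(0)=0$ and $h(K/\sqrt n)\to\log2$. Both information densities in Theorem 2 have variance $o(n)$, so the pair is asymptotically Gaussian in the degenerate sense. The necessity part of that theorem thus needs some assumption on the noise.

## V. Summary of Contributions

Under a third-moment condition, we proved a conditional Gaussian approximation for the information density of a memoryless channel with arbitrary input. Its error is controlled by one increment of the EXIT function. The absence of a jump is also necessary for joint normality under Doeblin's condition, and for normality of the information density itself in Gaussian noise under a sixth-moment bound. The approximation holds at most noise levels of the erasure, binary symmetric and Gaussian families, and it gives the second-order coding rate inside any binary linear code on a symmetric channel when there is no jump.

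We do not claim that the exponent $1/13$ is optimal. We have also not determined whether, for non-Gaussian channels satisfying Doeblin's condition, normality of $\mathrm i(\xi;\eta)$ alone excludes a jump.

## References

[1] J. Huffmann and M. Mittelbach, "On the distribution of the information density of Gaussian random vectors: Explicit formulas and tight approximations," arXiv:2105.03925, 2021.

[2] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[3] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Information Theory*, 1964.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Dispersion of the Gilbert–Elliott channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

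[6] A. El Alaoui, F. Krzakala, and M. I. Jordan, "Fundamental limits of detection in the spiked Wigner model," arXiv:1806.09588, 2018.

[7] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] S. Chatterjee, "A new method of normal approximation," *Ann. Probab.*, vol. 36, 2008.

[11] W.-K. Chen, P. Dey, and D. Panchenko, "Fluctuations of the free energy in the mixed $p$-spin models with external field," *Probab. Theory Related Fields*, vol. 168, 2017.

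[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[16] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," *Ann. Probab.*, vol. 46, 2018.

[17] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[18] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[19] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.
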